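# Efficient estimation in partial covariate adjusted regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial covariate adjusted regression (PCAR), the response and some predictors of a linear model are seen only after multiplication by unknown functions of an observed confounder. Şentürk and Nguyen (2009) proved asymptotic normality of a binning estimator for a scalar confounder and twice differentiable distortions. We find the semiparametric efficiency bound in closed form and attain it without knowing the error or predictor distributions. We assume independent errors, moment and nonsingularity conditions, and a confounder whose density on $[0,1]^d$ is bounded above and below. The distortions are positive with Hölder smoothness $s$, and the first three conditional moments of the predictors have smoothness $t>0$. If $s+\min(s,t)>d/2$, the proposed estimator is asymptotically normal, with variances never larger than those of the binning estimator. It is efficient when the error and the latent predictors have finite Fisher information. When the inequality fails, no estimator is uniformly efficient, already in a Gaussian model with predictors of both kinds.

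**Keywords:** Asymptotic normality; Binning; Control variates; Multiplicative distortion; Semiparametric efficiency

## 1 Introduction

Covariate adjusted regression (CAR) was introduced by Şentürk and Müller (2005, 2006) for measurements that scale with a confounder $U$, as serum protein levels do with body mass index. It replaces the customary division by $U$ with division by unknown functions of $U$. Şentürk and Nguyen (2009) added undistorted predictors, such as age, which may depend on $U$. Their main theorem gives the normal limit of an estimator that averages least squares fits over bins of $U$.

Later work has mostly calibrated the variables first and then applied least squares. Cui et al. (2009) calibrated by conditional means, and found that neither their estimator nor binning is uniformly better. Delaigle, Hall and Zhou (2016) used absolute means in nonparametric regression, which allows variables with mean zero. Zhang and Zhou (2020) studied absolute mean and variance calibration for linear models, and Wei, Fan and Zhang (2016) treated partial distortion with restricted coefficients. Each method has its own limiting variance. To our knowledge, the smallest possible variance has not been determined, even for CAR.

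The aim of this paper is to determine that variance, to attain it, and to find how much smoothness this takes. Let $U$ have dimension $d$, let the distortions have smoothness $s$, and let the conditional moments of the predictors have smoothness $t$. Under the design, independence and moment conditions of Section 6, we prove three results.

1. If $s+\min(s,t)>d/2$, a new estimator is asymptotically normal, with variances at most those of Şentürk and Nguyen. The ratio of the variances can be arbitrarily small.
2. If in addition the Fisher information is finite, its covariance matrix is the semiparametric bound. No regular estimator, however it calibrates, does better.
3. The inequality $s+\min(s,t)>d/2$ is the exact condition for efficiency uniformly over Hölder balls. Necessity is shown in a Gaussian model.

For CAR with a scalar confounder, smoothness above $1/4$ therefore replaces two derivatives. We also drop the requirements that the predictors be bounded, that their means be nonzero, and that the density of $U$ be smooth. Two of our conditions are not implied by those of Şentürk and Nguyen. The distortion of the response must be positive, and we ask for Hölder continuity of three conditional moments where they ask for Lipschitz continuity of the first. At their level of smoothness any positive Hölder exponent will do.

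The model is given in Section 2, the estimator in Section 3 and the theorems in Section 4. Section 5 compares variances in an example. The proofs are in Section 6, with auxiliary lemmas in the Appendix, and Section 7 is a discussion.

Several tools come from other settings. Reaching efficiency through a growing list of moment restrictions follows Newey (1988). Our bias correction is a second order influence function in the sense of Robins et al. (2008). Its weights use the Hadamard square device of Rao (1970), as in Cattaneo, Jansson and Newey (2018) and Chao, Swanson and Woutersen (2023). The pilot estimators use the median device of Nemirovsky and Yudin (1983). The boundary $s+t=d/2$ and the random bump argument are known for doubly robust functionals (Robins et al., 2009; Liu et al., 2017). Those results do not cover PCAR, where the distortions enter nonlinearly and independence imposes infinitely many restrictions.

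## 2 Partial covariate adjusted regression models

Let $X\in\mathbb R^p$, $p\ge1$, be the latent predictors and $Z\in\mathbb R^q$, $q\ge0$, the undistorted ones. With $W=(1,X^T,Z^T)^T$, the underlying regression is

$$Y=\theta^TW+e,\qquad \theta=(\gamma_0,\ldots,\gamma_p,\delta_1,\ldots,\delta_q)^T,\qquad Ee=0,\quad Ee^2=\sigma^2>0. \tag{1}$$

We observe $n$ independent copies of $(\tilde Y,\tilde X,Z,U)$, where

$$\tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r,\qquad E\psi(U)=E\phi_r(U)=1. \tag{2}$$

The independence assumptions of PCAR are understood jointly: $X$ is independent of $U$, and $e$ is independent of $(X,Z,U)$. The model leaves the laws of $U$, $X$ and $e$, and the conditional law of $Z$ given $(X,U)$, unspecified. CAR is the case $q=0$.

Write $\Lambda=(\Lambda_0,\ldots,\Lambda_p)^T=(\psi,\phi_1,\ldots,\phi_p)^T$ and $\tilde W=(1,\tilde X^T,Z^T)^T$. The data follow the varying coefficient model $\tilde Y=\beta(U)^T\tilde W+\psi(U)e$, where $\beta$ has entries $\gamma_0\psi$, $\gamma_r\psi/\phi_r$ and $\delta_j\psi$.

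Since $Y$ may depend on $U$ through $Z$, we identify $\psi$ from the residual variance of this model. Put

$$\kappa_0=\sigma,\qquad \kappa_r=(EX_r^2)^{1/2}\quad(r\ge1),\qquad \eta_r(u)=\kappa_r^2\Lambda_r(u)^2\quad(r\ge0).$$

For $l\in(0,\infty)^{p+1}$ and $\alpha\in\mathbb R^{p+q+1}$, define the observable quantities

$$X_r(l)=\tilde X_r/\sqrt{l_r},\qquad W(l)=(1,X(l)^T,Z^T)^T,\qquad \varepsilon(l,\alpha)=\tilde Y/\sqrt{l_0}-\alpha^TW(l),$$

$$\rho_0(l,\alpha)=l_0\{\varepsilon(l,\alpha)^2-1\},\qquad \rho_r(l,\alpha)=\tilde X_r^2-l_r\quad(r\ge1).$$

The *true values* of the arguments are $l=\eta(U)$ and $\alpha=\alpha^\circ$, where

$$\theta=\kappa_0\,\mathrm{diag}(1,\kappa_1^{-1},\ldots,\kappa_p^{-1},1,\ldots,1)\,\alpha^\circ. \tag{3}$$

At the true values, $X_r(l)=X_r/\kappa_r$, $\varepsilon=e/\sigma$, and

$$E(\rho\mid U)=0,\qquad E(\partial_l\rho\mid U)=-I,\qquad E(\partial_\alpha\rho\mid U)=0. \tag{4}$$

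## 3 Estimation procedure

We first construct estimators of expectations of the latent variables. These give an initial estimator of $\theta$, and estimators of covariances that are known to vanish. The latter then serve as control variates. In the construction and its analysis, $t$ is replaced by $\min(s,t)$, so that $0<t\le s$ and $s+t>d/2$.

**Pilot estimators.** Set aside $\lceil n/\log n\rceil$ observations and split them into $\lceil\log^2n\rceil$ groups of nearly equal size. For $\lambda\in\{s,t\}$, define a smoother $\mathcal S_\lambda$ as follows. Divide $[0,1]^d$ into equal dyadic cubes with side of order $n^{-1/(2\lambda+d)}$. In each cube and group, fit a polynomial in $U$ of degree less than $\lambda$ by least squares, in coordinates that rescale the cube to $[0,1]^d$. Then take the median of each coefficient over the groups.

The same procedure with $\lambda=s$, response $\tilde Y$, and the monomials multiplied by the entries of $\tilde W$, gives $\hat\beta$. Let

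$$\hat\eta_0=\mathcal S_s[\{\tilde Y-\hat\beta(U)^T\tilde W\}^2],\qquad \hat\eta_r=\mathcal S_s[\tilde X_r^2].$$

Regress $\tilde Y/\sqrt{\hat\eta_0(U)}$ on $W(\hat\eta(U))$ in the pilot sample. Call the coefficient vector $\alpha^{(0)}$ and the averaged Gram matrix $\hat\Omega$. For a function $f(l,\alpha)$ of one observation, put

$$\hat\mu_f=\mathcal S_t[\partial_lf],\qquad \hat Q_f=\tfrac12\{\mathcal S_t[\partial_l^2f]-\hat\mu_{f,0}\,\mathcal S_t[\partial_l^2\rho_0]\},$$

with derivatives evaluated at $(\hat\eta(U),\alpha^{(0)})$.

**Corrected averages.** Number the remaining observations $1,\ldots,N$, and let $\mathbb P_N$ denote their average. Bin them into dyadic cubes of side $b\asymp n^{-\tau}$, where

$$\max\{1/(2s+2t),\,1/(2t+d)\}<\tau<1/d. \tag{5}$$

Let $\mathsf P$ be the $N\times N$ hat matrix for binwise polynomials in $U$ of degree at most $2s$, and let $\mathsf M=I-\mathsf P$. With $\circ$ the Hadamard product, set

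$$w=(\mathsf M\circ\mathsf M)^{-1}\mathbf 1,\qquad L=I-\mathsf M\,\mathrm{diag}(w)\,\mathsf M.$$

The matrix $L$ reproduces binwise polynomials and has zero diagonal. Define

$$\mathbb T(f,\alpha)=\frac1N\sum_i f_i+\frac1N\sum_{i,j}L_{ij}\{\partial_lf_i+\hat Q_f(U_i)\rho_i\}^T\rho_j. \tag{6}$$

Here a subscript $i$ means evaluation at observation $i$ and at $(\hat\eta(U_i),\alpha)$. Vectors $f$ are treated entrywise.

**Initial estimator.** With $W\varepsilon$ short for $W(l)\varepsilon(l,\alpha)$, take two steps of

$$\alpha^{(k+1)}=\alpha^{(k)}+\hat\Omega^{-1}\mathbb T(W\varepsilon,\alpha^{(k)}).$$

Put $\hat\alpha=\alpha^{(2)}$, $\hat Ef=\mathbb T(f,\hat\alpha)$ and $\hat\kappa_r=\hat E\sqrt{l_r}$. Substituting $\hat\alpha$ and $\hat\kappa$ in (3) gives $\check\theta$.

**Control variates.** Let $K\to\infty$ with $K\log K=o(\log n)$. Consider all pairs

$$(f_1,f_2)=\big(a(U),\,g(X(l))\big)\qquad\text{and}\qquad (f_1,f_2)=\big(a(U)W_j(l),\,k(\varepsilon(l,\alpha))\big). \tag{7}$$

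Here $a$ is a monomial of degree at most $K$. The function $g(x)$ is a coordinate $x_r$, or a monomial of degree at most $K$ times $\exp(-|x|^2)$. The function $k$ has the same form in one variable. At the true values the two members of each pair are independent. Let $\mathbb C$ be the vector of the estimated covariances $\hat E(f_1f_2)-\hat Ef_1\,\hat Ef_2$.

We estimate the influence functions of $\hat\alpha$ and $\hat Ef$ by

$$\hat\xi=\hat\Omega^{-1}(W\varepsilon+\hat\mu_{W\varepsilon}^T\rho)\qquad\text{and}\qquad f-\hat Ef+\hat\mu_f^T\rho+(\mathbb P_N\partial_\alpha f)^T\hat\xi,$$

evaluated at $(\hat\eta(U),\hat\alpha)$. The chain rule, applied at the estimates, then gives estimated influence functions $\hat\varphi_0$ for $\check\theta$ and $\hat\nu$ for $\mathbb C$. The proposed estimator and its variance estimator are

$$\hat\theta=\check\theta-\hat A\,\mathbb C,\qquad \hat V=\mathbb P_N(\hat\varphi_0-\hat A\hat\nu)(\hat\varphi_0-\hat A\hat\nu)^T, \tag{8}$$

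where $\hat A=(\mathbb P_N\hat\varphi_0\hat\nu^T)(\mathbb P_N\hat\nu\hat\nu^T+K^{-1}I)^{-1}$. A quantity that is undefined, for instance because a matrix is singular, is set to zero.

## 4 Asymptotic properties

Let $\iota_0,\iota_1,\ldots$ denote coordinate vectors, and define

$$\Gamma=E(WW^T\mid U),\qquad \Omega=E\Gamma,\qquad D=\mathrm{diag}\,\Lambda(U),\qquad G=(\theta,-\gamma_1\iota_1,\ldots,-\gamma_p\iota_p).$$

Let $\zeta$ have entries $\zeta_0=(e^2/\sigma^2-1)/2$ and $\zeta_r=(X_r^2/\kappa_r^2-1)/2$. The influence function of $\check\theta$ will be shown to be

$$\varphi_0=\xi+G\{\Lambda(U)-\mathbf 1+D\zeta\},\qquad \xi=\Omega^{-1}(We-\Gamma G\zeta). \tag{9}$$

Evaluate the pairs (7) at the true values, regard $g$ and $k$ as functions of $X$ and $e$, and let a bar denote centering. The entries of $\mathbb C$ will have influence functions

$$\bar f_1\Big\{\bar g-\sum_{r=1}^pE(X_r\partial_rg)\zeta_r\Big\}, \tag{10}$$

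$$\bar f_1\bar k-E(ek')E(\bar f_1\mid U)\zeta_0-E(k')\{E(\bar f_1W^T\mid U)G\zeta+E(\bar f_1W^T)\xi\}. \tag{11}$$

Let $\mathcal N$ be the closed span in $L^2$ of (10) and (11) over all $K$. Let $\varphi^*$ be $\varphi_0$ minus its entrywise projection on $\mathcal N$, and let $V^*=\mathrm{cov}(\varphi^*)$.

When every $EX_r\ne0$, also put

$$\varphi_{\rm bin}=\psi\Gamma^{-1}We+G(\Lambda-\mathbf 1)+\sum_{r=1}^p\iota_r\gamma_r(\psi-\phi_r)(X_r/EX_r-1).$$

The diagonal of $V_{\rm bin}=\mathrm{cov}(\varphi_{\rm bin})$ consists of the variances in Theorem 1 of Şentürk and Nguyen (2009). The term $\gamma_r^2\mathrm{var}(\tilde X_r)$ there is to be read with a plus sign, in agreement with their Lemma 2 and Theorem 2.

### Theorem 1

*Under conditions (C1)–(C4) of Section 6, which include $s+\min(s,t)>d/2$,*

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*_i+o_p(1)\xrightarrow{\mathcal D}\mathbb N(0,V^*),\qquad \hat V\xrightarrow{p}V^*. \tag{12}$$

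*If every $EX_r\neq0$, then $V_{\rm bin}-V^*=\mathrm{cov}(\varphi_{\rm bin}-\varphi^*)$, which is positive semidefinite.*

Whenever $V^*_{jj}>0$, the interval $\hat\theta_j\pm z(\hat V_{jj}/n)^{1/2}$, with $z$ a normal quantile, therefore has its nominal level in the limit.

Theorem 1 does not require densities for $e$ or $X$. For efficiency we add the finite information condition (C5). It provides a location score $\ell$ and scale scores $S=(S_0,\ldots,S_p)^T$, which for smooth densities are

$$\ell=-(\log f_e)'(e),\qquad S_0=e\ell-1,\qquad S_r=-1-X_r\partial_r\log f_X(X).$$

Define

$$T=G^TW\ell+S,\qquad J=E(TT^T\mid U),\qquad \Pi=E(W\ell\,T^T\mid U)J^{-1},$$

$$B=W\ell-\Pi T,\qquad \Sigma=E(BB^T),\qquad M=I-GE(D\Pi^T).$$

Let $e^\perp$ be $e$ minus its projection on the span of $\ell$ and $S_0$.

### Theorem 2

*Under (C1)–(C5), $\varphi^*$ is the efficient influence function for $\theta$ in the model of Section 2, and $\hat\theta$ is efficient. Moreover,*

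$$\varphi^*=M\Sigma^{-1}B+GDJ^{-1}T+G(\Lambda-\mathbf 1)+\iota_0e^\perp, \tag{13}$$

$$V^*=M\Sigma^{-1}M^T+G\{E(DJ^{-1}D)+\mathrm{cov}\,\Lambda(U)\}G^T+\mathrm{var}(e^\perp)\,\iota_0\iota_0^T. \tag{14}$$

For the last result, fix $\theta$ and laws of $U$, $X$ and $e$ satisfying (C1), (C2) and (C5). For $s,t>0$, let $\mathcal P(s,t,C_0)$ be the class obtained by varying $\Lambda$ and the conditional law of $Z$. In this class $\Lambda_r\ge1/C_0$, and the bounds in (C3) and the Hölder norms in (C4) are at most $C_0$. No relation between $s$, $t$ and $d$ is imposed. An estimator is *uniformly efficient* if the expansion in (12), with $\varphi^*$ given by (13), holds uniformly over the class.

### Theorem 3

*(a) If $s+\min(s,t)>d/2$, then $\hat\theta$ is uniformly efficient over $\mathcal P(s,t,C_0)$.*

*(b) Let $U$ be uniform, $X\sim\mathbb N(\mathbf 1,I)$, $e\sim\mathbb N(0,1)$ and $\gamma_1\ne0$, and let $C_0$ be sufficiently large. If $q\ge1$ and $s+\min(s,t)\le d/2$, or if $q=0$ and $s\le d/4$, then no estimator is uniformly efficient over $\mathcal P(s,t,C_0)$.*

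**Remark.** When $q=0$ the conditional moments of $W$ are constant, so we may take $t=s$. The threshold for CAR is thus $s>d/4$.

## 5 Comparison of variances

Suppose that $W$ is independent of $U$, as in CAR. Then $J$ and $\Pi$ are constant and $ED=I$, so (14) becomes

$$V^*=V_1+G\{\mathrm{cov}\,\Lambda(U)\circ(\mathbf 1\mathbf 1^T+J^{-1})\}G^T,$$

where $V_1$ is the value of $V^*$ at $\Lambda\equiv\mathbf 1$. The second term is the unavoidable cost of distortion. For normal errors $V_1=\sigma^2\Omega^{-1}$, because at $\Lambda\equiv\mathbf 1$ the function $\varphi_0=\Omega^{-1}We$ is already a score.

Take $p=1$, $q=0$, $X\sim\mathbb N(m,1)$, $e\sim\mathbb N(0,1)$, $\gamma_0=0$ and $\psi\equiv1$. With $v=\gamma_1^2(1+m^2)$, the matrix $J$ has diagonal $(v+2,\,v+2+m^2)$ and off-diagonal entry $-v$. The three variances for the slope all have the form $1+\gamma_1^2\mathrm{var}\{\phi_1(U)\}(1+c)$:

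| Method | $c$ |
|---|---|
| Binning, $V_{\rm bin}$ | $1/m^2$ |
| Second moment calibration, $\check\theta$ | $(1+2m^2)/\{2(1+m^2)^2\}$ |
| Proposed, $\hat\theta$ | $1/\{2+m^2+2v/(2+v)\}$ |

If $\gamma_1\neq0$ and $\phi_1$ is not constant, the proposed estimator is strictly the best, and the relative efficiency of binning tends to zero as $m\to0$. The last entry is even below $1/(2+m^2)$, the inverse scale information of $X$. The reason is that the response also carries information about the distortion of the predictor.

## 6 Proofs of the main results

Let $C^\lambda$ be the Hölder space on $[0,1]^d$ of functions with bounded derivatives up to order $\lceil\lambda\rceil-1$, the highest being Hölder continuous with exponent $\lambda-\lceil\lambda\rceil+1$. The technical conditions are as follows.

- (C1) $U$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.
- (C2) $X$ is independent of $U$, $e$ is independent of $(X,Z,U)$, and $e$ has a finite moment of some order above four.
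- (C3) $E(|W|^8\mid U)$ and $\|\Gamma^{-1}\|$ are bounded.
- (C4) Each $\Lambda_r$ is positive and lies in $C^s$. The conditional moments of $W$ given $U=u$ of order at most three lie in $C^t$. Here $s,t>0$ and $s+\min(s,t)>d/2$.
- (C5) $e$ and $X$ have densities. The location-scale family generated by $e$ and the coordinatewise scale family generated by $X$ are differentiable in quadratic mean. Their scores are $\ell$ for location and $S_0,\ldots,S_p$ for the log scales.

We use the following notation.

1. $R_\lambda=n^{-\lambda/(2\lambda+d)}$, and $c,C$ are positive constants that may change between occurrences.
2. $x_n=\tilde O(a_n)$ means that $\mathrm{pr}(|x_n|>n^\epsilon a_n)\to0$ for every $\epsilon>0$.
3. $\langle x,y\rangle=N^{-1}\sum_ix_i^Ty_i$ and $\|x\|_N^2=\langle x,x\rangle$.
4. $\mathcal F$ consists of the functions $\sqrt{l_r}$ and the functions $f_1,f_2,f_1f_2$ from (7). It contains the entries of $W\varepsilon$.
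5. $\mu_f=E(\partial_lf\mid U)$ and $\dot f=E\,\partial_\alpha f$. Omitted arguments are the true values.

The class $\mathcal F$ has $O(K^{d+p})=n^{o(1)}$ members. Each $\tilde O$ bound below comes from a moment or exponential inequality, so it holds for all members simultaneously.

Put $H=|W|^4+e^2$, so that $E(H^2\mid U)\le C$. For $l$ in a compact subset of $(0,\infty)^{p+1}$ and $|\alpha-\alpha^\circ|\le1$,

$$\text{the derivatives in }(l,\alpha)\text{ of order at most three of }\rho\text{ and of }f\in\mathcal F\text{ are bounded by }n^{o(1)}H. \tag{15}$$

Indeed, the derivatives of $\varepsilon(l,\alpha)$ are bounded by $C\{|W|+|\varepsilon(l,\alpha)|\}$. The Gaussian factors absorb powers of their arguments at a cost $(CK)^{CK}=n^{o(1)}$.

### Proof of Theorem 1

*Linear expansions.* Let $\Omega^\circ=E\{W(\eta)W(\eta)^T\}$ and $\xi^\circ=(\Omega^\circ)^{-1}(W\varepsilon+\mu_{W\varepsilon}^T\rho)$. By Lemma 1, $\alpha^{(0)}-\alpha^\circ$ and $\hat\Omega-\Omega^\circ$ are $\tilde O(R_s)$. Lemma 3 with $f=W\varepsilon$, for which $\dot f=-\Omega^\circ$, gives

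$$\alpha^{(k+1)}-\alpha^\circ=\mathbb P_N\xi^\circ+\tilde O\big(n^{-1/2-c}+R_s|\alpha^{(k)}-\alpha^\circ|\big),\qquad k=0,1.$$

Since $R_s^3=O(n^{-1/2-c})$ by (21), we obtain $\hat\alpha-\alpha^\circ=\mathbb P_N\xi^\circ+\tilde O(n^{-1/2-c})$. A second use of Lemma 3 yields

$$\hat Ef-Ef=\mathbb P_N(f-Ef+\mu_f^T\rho+\dot f^T\xi^\circ)+\tilde O(n^{-1/2-c}),\qquad f\in\mathcal F. \tag{16}$$

To evaluate these terms, let $\nabla$ have entries $2l_r\,\partial/\partial l_r$. At the true values $\rho_r=2\eta_r\zeta_r$, and

$$\mu_f^T\rho=E(\nabla f\mid U)^T\zeta,\qquad \nabla X_r(l)=-X_r(l)\iota_r,\qquad \sigma\nabla\varepsilon=-(G^TW+e\iota_0).$$

It follows that the matrix in (3) maps $\xi^\circ$ to $\xi$, and that $\log\hat\kappa$ has influence function $\Lambda-\mathbf 1+D\zeta$. The derivative of (3) with respect to $\log\kappa$ is $G$, which gives (9).

The influence function of an entry of $\mathbb C$ is the summand in (16) for $f=(f_1-Ef_1)(f_2-Ef_2)$. Derivatives of $f_1$ contribute nothing, since they either vanish or multiply a centered function of $e$. Derivatives of $f_2$ give (10) and (11). With $\nu$ the vector of these functions,

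$$\check\theta-\theta=\mathbb P_N\varphi_0+\tilde O(n^{-1/2-c}),\qquad \mathbb C=\mathbb P_N\nu+\tilde O(n^{-1/2-c}).$$

*The projection.* By Lemma 1, (15) and (16), $\|\hat\varphi_0-\varphi_0\|_N$ and $\|\hat\nu-\nu\|_N$ are $\tilde O(R_t)$. The entries of $\varphi_0$ and $\nu$ are bounded by $n^{o(1)}(|W|^2+e^2)$. Their pairwise products thus have moments $n^{o(1)}$ of some fixed order $m\in(1,2]$.

For independent centered variables, $E|\sum y_i|^m\le2\sum E|y_i|^m$ (von Bahr and Esseen, 1965). Hence the sample second moments of $(\hat\varphi_0,\hat\nu)$ are within $\tilde O(n^{-c})$ of the second moments of $(\varphi_0,\nu)$. Put

$$A_K=E(\varphi_0\nu^T)(E\nu\nu^T+K^{-1}I)^{-1},\qquad \varphi_K=\varphi_0-A_K\nu.$$

The inverses in $A_K$ and $\hat A$ have norm at most $K$, so $\|A_K\|\le n^{o(1)}$ and $\hat A-A_K=\tilde O(n^{-c})$. Therefore

$$\hat\theta-\theta=\mathbb P_N\varphi_K+\tilde O(n^{-1/2-c}),\qquad \hat V=\mathrm{cov}(\varphi_K)+\tilde O(n^{-c}). \tag{17}$$

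The matrix $A_K$ minimizes $E|\varphi_0-A\nu|^2+\|A\|_F^2/K$. For any fixed $A$ with finitely many nonzero columns, and $K$ large, orthogonality gives

$$E|\varphi_K-\varphi^*|^2=E|\varphi_K|^2-\mathrm{tr}\,V^*\le E|\varphi_0-A\nu|^2-\mathrm{tr}\,V^*+\|A\|_F^2/K. \tag{18}$$

By the definition of $\mathcal N$, we can make $E|\varphi_0-A\nu|^2-\mathrm{tr}\,V^*$ arbitrarily small. Thus $\varphi_K\to\varphi^*$ in $L^2$. These functions are centered and $N/n\to1$, so (12) follows.

*Comparison with binning.* Expressions (10) and (11) are linear and $L^2$-continuous in $a$, so they lie in $\mathcal N$ for every square integrable $a$. With $k=e$ and $f_1=a(U)^TW$, (11) equals

$$a^T(We-\Gamma G\zeta)-E(a^T\Gamma)\xi.$$

Centering has no effect here, because this expression vanishes for constant $a$. Let $a^T$ run through the rows of $\psi\Gamma^{-1}$ and add the result to $\varphi_0$. This gives

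$$\psi\Gamma^{-1}We+G(\Lambda-\mathbf 1)+\sum_r\iota_r\gamma_r(\psi-\phi_r)\zeta_r.$$

For each $r$, now add $\iota_r\gamma_r$ times (10), with $f_1=\psi-\phi_r$ and $g=X_r/EX_r$. The sum is $\varphi_{\rm bin}$. So the entries of $\varphi_{\rm bin}-\varphi^*$ lie in $\mathcal N$ and are orthogonal to $\varphi^*$. ∎

### Proof of Theorem 2

*Scores.* Take a vector $h$, a vector $v(u)$ of $p+1$ polynomials, and bounded centered functions $j_U(U),j_X(X),j_e(e)$. Replace $\theta$ by $\theta+\epsilon h$ and $\Lambda_r$ by $\Lambda_r\exp(\epsilon v_r)$. Multiply the densities of $U,X,e$ by $1+\epsilon j_U$, $1+\epsilon j_X$, $1+\epsilon j_e$. Keep the law of $Z$ given $(\tilde X,U)$ fixed.

Given $(\tilde X,Z,U)$, the location of $\tilde Y/\psi(U)$ moves at rate $W^T(h+Gv)$ and its log scale at rate $v_0$. By (C5), each conditional factor of the likelihood is differentiable in quadratic mean. Its Hellinger increment is $O(|\epsilon||W|)$, so dominated convergence gives differentiability of the joint law. The score is

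$$\chi=h^TW\ell+v^TT+j_U+j_X+j_e.$$

Renormalizing the distortions and recentering the error puts this path in the form (1)–(2). Its parameter then has derivative

$$\dot\theta=h+\iota_0E(ej_e)+GE(Dv+\Lambda j_U). \tag{19}$$

Let $\mathcal T$ be the closure of this linear space of scores. It contains $v^TT$ for every square integrable $v(U)$.

Differentiating expectations along the families in (C5) gives

$$E(k\ell)=Ek',\qquad E(kS_0)=E(ek'),\qquad E(gS_r)=E(X_r\partial_rg).$$

This is valid for the functions in (7) and for $e^2$ and $X_r^2$, since their second moments are locally bounded along those families. In particular,

$$E(e\ell)=1,\qquad E(eS_0)=0,\qquad E(\zeta W^T\ell\mid U)=0,\qquad E(\zeta S^T\mid U)=I.$$

With $\bar v=E\{\zeta(j_X+j_e)\}$, it follows that

$$E(\zeta\chi\mid U)=v+\bar v,\qquad E(We\chi\mid U)=\Gamma\{h+Gv+\iota_0E(ej_e)\}.$$

Hence $E(\xi\chi)=h+\iota_0E(ej_e)-G\bar v$. Since $ED=I$, (9) gives $E(\varphi_0\chi)=\dot\theta$. Thus $\varphi_0$ is a gradient of $\theta$.

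*Identification of the projection.* Let $\mathcal A$ be the space of sums of three centered $L^2$ functions, of $U$, of $X$ and of $e$. Let $\mathcal B$ be the closed span of the products $F=\bar f_1\bar f_2$ from (7). Then $\mathcal A\subset\mathcal T$, and $\mathcal A\perp\mathcal B$ by (C2).

Polynomials times $\exp(-|x|^2)$ are dense in $L^2$ of any probability measure. Indeed, a function orthogonal to them, multiplied by $\exp(-|x|^2)$, defines a signed measure whose Fourier transform is entire and has all derivatives zero at the origin. So $\mathcal A\oplus\mathcal B$ contains $a(U)g(X)$ and $a(U)W_jk(e)$ for all square integrable $a,g,k$ with $g,k$ centered. In particular it contains $\mathcal N$ and the entries of $\varphi_0$ and $\varphi^*$.

For $\chi\in L^2$, put

$$\chi^\sharp=E(\xi\chi)^TW\ell+E(\zeta\chi\mid U)^TT,$$

which lies in both $\mathcal T$ and $\mathcal A\oplus\mathcal B$. By the score identities, (10) and (11) both equal

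$$\nu_F=F-E(FT^T\mid U)\zeta-E(FW^T\ell)\xi.$$

Consequently

$$E(\nu_F\chi)=E\{F(\chi-\chi^\sharp)\}. \tag{20}$$

For a score $\chi$, the calculations above give

$$\chi-\chi^\sharp=j_U+j_X+j_e-E(ej_e)\ell-\bar v^TS\in\mathcal A.$$

So $\mathcal N\perp\mathcal T$. Next let $\chi$ be an entry of $\varphi^*$. Then $\chi-\chi^\sharp$ lies in $\mathcal A\oplus\mathcal B$ and is orthogonal to $\mathcal B$ by (20). It therefore lies in $\mathcal A$, and $\chi\in\mathcal T$. We have shown that $\varphi^*$ is the projection of the gradient $\varphi_0$ on $\mathcal T$.

Perturbing the conditional law of $Z$ adds nothing. It leaves $\theta$ fixed, and its scores are orthogonal to $\mathcal A\oplus\mathcal B$. Hence $\varphi^*$ is the efficient influence function. By the convolution theorem, the limit law of any regular estimator is $\mathbb N(0,V^*)$ convolved with another law, and an estimator with expansion (12) is regular and efficient (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

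*The explicit formula.* The score identities show that $(\ell,S_0)$ and $(S_1,\ldots,S_p)$ have nonsingular covariance matrices. By (C2) and (C3), the conditional covariance of $(W\ell,S)$ given $U$ has eigenvalues bounded away from zero and infinity. The same holds for $(W\ell,T)$, a fixed invertible transform of it. So $J^{-1}$ is bounded and $\Sigma$ is invertible.

The right side of (13) has entries in $\mathcal T$. It remains to check that its inner product with each score is (19). The functions $\ell$ and $S_r$ are themselves of the form $h^TW\ell+v^TT$. We may therefore take $j_e$ orthogonal to $\ell,S_0$, and $j_X$ orthogonal to $S_1,\ldots,S_p$. The four terms of (13) then have inner products

$$Mh,\qquad GE(D\Pi^T)h+GE(Dv),\qquad GE(\Lambda j_U),\qquad \iota_0E(ej_e)$$

with $\chi$, and these sum to (19). The four terms are mutually orthogonal, which gives (14). ∎

The identification of $\varphi^*$ in this proof did not use the inequality in (C4).

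### Proof of Theorem 3

(a) The bounds leading to (17) depend only on the constants of the class. It suffices to show that $E|\varphi_K-\varphi^*|^2\to0$ along any sequence $P_n\in\mathcal P(s,t,C_0)$.

By tightness and the Arzelà–Ascoli theorem, we may pass to a subsequence on which the law of $(X,Z,U)$ converges weakly, while $\Lambda$ and the conditional moments in (C4) converge uniformly. Testing against continuous functions of $U$, and using the eighth moment bound, shows that the limit $P$ belongs to the class and has the limiting conditional moments.

For fixed $A$, formulas (9)–(11) show that $E|\varphi_0-A\nu|^2$ depends on the member of the class only through $(\Lambda,\Gamma)$, continuously in the uniform norm. By (14), the same is true of $V^*$. So the right side of (18) under $P_n$ tends to $E_P|\varphi_0-A\nu|^2-\mathrm{tr}\,V^*(P)$, which can be made arbitrarily small.

(b) Divide $[0,1]^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Take $g\in C_c^\infty((0,1)^d)$ with $\int g=0$ and $\int g^2=1$. Let $g_j$ be its copy, of the same height, on cube $j$. For signs $\omega_j$, put $g_\omega=\sum_j\omega_jg_j$, whose $C^\lambda$ norm is $O(n^{\lambda/d})$. Set

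$$(a_n,b_n)=\begin{cases}(n^{-1/4},\,0)&\text{if }s\le d/4,\\ (n^{-s/d},\,n^{s/d-1/2})&\text{if }s>d/4.\end{cases}$$

In the second case $q\ge1$ and $s+t\le d/2$. In both cases $a_n\le n^{-s/d}$ and $b_n\le n^{-t/d}$.

Given $(X,U)$, let $Z$ be normal with identity covariance and mean $(b_ng_\omega(U),0,\ldots,0)^T$. Under $P^0_\omega$, let $\Lambda\equiv\mathbf 1$. Under $P^1_\omega$, change $\phi_1$ to $1+a_ng_\omega$. For large $C_0$ and $n$, all these laws lie in the class. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the two laws of the sample when the signs are independent and uniform.

*Contiguity.* Condition on all $(U_i,Z_i)$, which have the same law under both mixtures. The signs remain independent, with means

$$\pi_j=\tanh\Big\{b_n\sum_ig_j(U_i)Z_{i1}\Big\},$$

read as zero if $b_n=0$. If cube $j$ holds $n_j$ points, then $E(\pi_j^2\mid U_1,\ldots,U_n)\le Cb_n^2n_j^2$.

Let $p_x$ be the normal density of $(\tilde X,\tilde Y-\delta^TZ)$ when $\phi_1(U)=1+x$. The function $k(x,y)=\log\int p_xp_y/p_0$ is smooth and symmetric near the origin and vanishes on both axes. Hence

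$$k(x,y)=xy\{c_0+c_1(x+y)+O(x^2+y^2)\}.$$

The conditional second moment of $d\mathbb Q_1/d\mathbb Q_0$ under $\mathbb Q_0$ is

$$\prod_jE\exp\Big\{\sum_ik\big(a_n\omega_jg_j(U_i),\,a_n\omega_j'g_j(U_i)\big)\Big\},$$

where $\omega_j,\omega'_j$ are independent signs with mean $\pi_j$. The $j$th exponent is at most $Cn_ja_n^2$ in absolute value, and its mean is at most $Cn_j(a_n^2\pi_j^2+a_n^4)$. By Hoeffding's lemma, the logarithm of the product is at most

$$C\sum_j(n_ja_n^2\pi_j^2+n_j^2a_n^4).$$

Since $En_j^3=O(1)$, this bound has expectation $O\{n(a_n^2b_n^2+a_n^4)\}=O(1)$. The conditional second moment is thus $O_p(1)$. By the Cauchy–Schwarz inequality, $\mathbb Q_1$ is contiguous to $\mathbb Q_0$.

*Contradiction.* Let $\Omega_0$ be the value of $\Omega$ when $b_n=0$. By (9), $\varphi_0-\Omega_0^{-1}We\to0$ in $L^2$, uniformly over the laws above. Here $\ell=e$, so $\Omega_0^{-1}We$ has entries in $\mathcal T$. Projecting on $\mathcal T$ gives $\varphi^*-\Omega_0^{-1}We\to0$ as well. A uniformly efficient $\tilde\theta$ must therefore satisfy

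$$\sqrt n\,\Omega_0(\tilde\theta-\theta)=n^{-1/2}\sum_iW_ie_i+o_p(1)$$

under both mixtures. Under $\mathbb Q_0$ we may replace $We$ by the statistic $\tilde W(\tilde Y-\theta^T\tilde W)$. By contiguity, that version also holds under $\mathbb Q_1$. So $n^{-1/2}$ times the sum of the differences $\tilde W(\tilde Y-\theta^T\tilde W)-We$ is $o_p(1)$ under $\mathbb Q_1$.

Under every $P^1_\omega$, however, $\tilde Y-\theta^T\tilde W=e-\gamma_1a_ng_\omega(U)X_1$. The difference has variance $o(1)$ and mean $-\gamma_1(2a_n^2\iota_1+a_nb_n\iota_{p+1})$, the last term being absent when $b_n=0$. Either $a_n^2$ or $a_nb_n$ equals $n^{-1/2}$, which is a contradiction. ∎

## 7 Discussion

The independence assumptions that define PCAR contain information that binning and marginal calibration leave unused. Under (C1)–(C5), the covariances of the pairs (7) recover all of it, and no density has to be estimated.

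The gain depends on those assumptions. Unlike the binning estimator, $\hat\theta$ is not designed to remain consistent under additive distortion. Its tuning requires lower bounds on $s$ and $t$ that satisfy (C4). The results are asymptotic, and we have not studied finite sample behavior. Theorem 3(b) rules out uniform efficiency, but leaves open whether an inefficient estimator keeps the rate $n^{-1/2}$ below the threshold.

## Appendix

Conditions (C1)–(C4) are assumed throughout, with $t\le s$. Condition (5) ensures that, for large $n$, each bin lies within one pilot cube, and that $b^s\le R_s$ and $b^t\le R_t$. For some $c>0$,

$$R_s^3+R_tR_s^2+b^{s+t}+n^{-1}b^{-d/2}=O(n^{-1/2-c}). \tag{21}$$

For the last two terms this follows from (5). For the first two, note that $R_s\le R_t$ and that $t/(2t+d)+2s/(2s+d)>1/2$ is equivalent to $8st+2sd>d^2$. Since $s>d/4$, we have $8st+2sd>2d(s+t)>d^2$.

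Define

$$\Phi_f=E(\partial_l^2f\mid U),\qquad \Psi=E(\partial_l^2\rho_0\mid U),\qquad Q_f=\tfrac12(\Phi_f-\mu_{f,0}\Psi).$$

At the true values, each first or second $l$-derivative of $f$ or $\rho_0$ is a finite sum of products. One factor is a monomial in $U$ times a smooth function of $\eta(U)$. The other is a function of $X$, or a monomial in $W$ of degree at most three times a function of $e$. By (C2) and (C4), $\mu_f$, $\Phi_f$, $\Psi$ and $Q_f$ therefore have $C^t$ norms at most $n^{o(1)}$.

### Lemma 1

*The errors $\|\hat\eta-\eta\|_\infty$, $\alpha^{(0)}-\alpha^\circ$ and $\hat\Omega-\Omega^\circ$ are $\tilde O(R_s)$. For $f\in\mathcal F$, the errors $\|\hat\mu_f-\mu_f\|_\infty$ and $\|\hat Q_f-Q_f\|_\infty$ are $\tilde O(R_t)$.*

**Proof.** Consider a regression $y=m(U)^Tx+\epsilon$, with $x=1$ or $x=\tilde W$ and $E(\epsilon\mid x,U)=0$. Suppose that $E(\epsilon^2\mid x,U)$ and $\|m\|_{C^\lambda}$ are at most $n^{o(1)}$. Fix a pilot cube of side $h$ and a group of size $n_1\asymp n/\log^3n$. Put $k=n_1h^d$. Let $z_i$ be the regressor vector of the fit, set to zero outside the cube.

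The matrix $k^{-1}\sum z_iz_i^T$ has mean at least $cI$, and its entries have variance $O(1/k)$. The vector $k^{-1}\sum z_i\epsilon_i$ has second moment at most $n^{o(1)}/k$. The sums $k^{-1}\sum|z_i||x_i|$ and, when $x=1$, $k^{-1}\sum|z_i|H_i$ have bounded means.

By the inequalities of Chebyshev and Markov, there is an event of probability at least $3/4$, depending only on this group, on which the last two sums are bounded and the Gram matrix is at least $cI/2$. We may also require that on it the fitted coefficients are within $n^{o(1)}(k^{-1/2}+h^\lambda)=n^{o(1)}R_\lambda$ of the rescaled Taylor coefficients of $m$. On this event, when $x=1$, changing each $y_i$ by at most $\omega H_i$ changes the coefficients by at most $C\omega$. This holds even if $\omega$ depends on all the data.

By Hoeffding's inequality, these events hold for more than half of the groups in every cube, except with probability $h^{-d}\exp(-\log^2n/8)$. The medians then obey the same bounds.

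Apply this first to $\hat\beta$ and to $\hat\eta_r$ for $r\ge1$. Next apply it to $\hat\eta_0$, with $y=\psi^2e^2$ and $\omega=C\|\hat\beta-\beta\|_\infty$. The claims for $\hat\Omega$ and $\alpha^{(0)}$ follow from the least squares formula. Finally, apply it to $\partial_lf$, $\partial_l^2f$ and $\partial_l^2\rho_0$, with $\lambda=t$ and, by (15), $\omega=\tilde O(R_s)$. ∎

### Lemma 2

*With probability tending to one, $L$ is well defined and symmetric, and*

$$L_{ii}=0,\qquad \max_i|w_i|\le2,\qquad \|L\|\le2,\qquad \|L\|_F^2\le Cb^{-d}.$$

**Proof.** The quantity $nb^d$ grows as a power of $n$. By (C1), Bernstein's inequality and a union bound, every binwise Gram matrix of the rescaled monomials is at least $cnb^dI$, with probability tending to one. On this event $\pi=\max_i\mathsf P_{ii}\le C/(nb^d)$.

Since $\sum_j\mathsf P_{ij}^2=\mathsf P_{ii}$, the absolute row sums of $I-\mathsf M\circ\mathsf M$ are at most $3\pi$. A Neumann series shows that $w$ exists and that $\max_i|w_i-1|\le C\pi$. By construction, $L_{ii}=1-\sum_j\mathsf M_{ij}^2w_j=0$. Finally,

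$$L=\mathsf P-\mathsf M\,\mathrm{diag}(w-\mathbf 1)\,\mathsf M,$$

so $\|L\|\le1+C\pi$ and $\|L\|_F^2\le CN\pi$. ∎

### Lemma 3

*Uniformly over $f\in\mathcal F$ and $|\alpha-\alpha^\circ|\le1$,*

$$\mathbb T(f,\alpha)=\mathbb P_N(f+\mu_f^T\rho)+\dot f^T(\alpha-\alpha^\circ)+\tilde O(1)\{n^{-1/2-c}+R_s|\alpha-\alpha^\circ|+|\alpha-\alpha^\circ|^2\}.$$

**Proof.** Let $\mathbb E$ denote expectation given the pilot sample and $U_1,\ldots,U_N$. We drop the subscript $f$ and put $\Delta=\eta-\hat\eta$. First take $\alpha=\alpha^\circ$. Write (6) as $\mathbb P_Nz+\langle x,Ly\rangle$, where $z=f$, $x=\partial_lf+\hat Q\rho$ and $y=\rho$ are evaluated at $\hat\eta(U)$. Taylor's formula, (4), (15) and Lemma 1 give, uniformly in $U$,

$$\begin{aligned}
\mathbb Ez&=E(f\mid U)-\mu^T\Delta+\tfrac12\Delta^T\Phi\Delta+\tilde O(R_s^3),\\
\mathbb Ey&=\Delta+\tfrac12\iota_0\Delta^T\Psi\Delta+\tilde O(R_s^3),\\
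\mathbb Ex&=\mu+(Q-\Phi)\Delta+\tilde O(R_tR_s).
\end{aligned}$$

By the choice of $Q$, the linear and quadratic terms cancel in

$$\mathbb Ez+(\mathbb Ex)^T\mathbb Ey=E(f\mid U)+\tilde O(R_tR_s^2). \tag{22}$$

On each bin, $\hat\eta$ is a polynomial of degree less than $s$. So $\Delta$ is within $Cb^s$ of such a polynomial, and $\mu+(Q-\Phi)\Delta$ is within $\tilde O(b^t)$ of a polynomial of degree at most $2s$. Hence

$$\|\mathsf M\,\mathbb Ex\|_N=\tilde O(b^t+R_tR_s),\qquad \|\mathsf M\,\mathbb Ey\|_N=\tilde O(b^s+R_s^2).$$

Since $I-L=\mathsf M\,\mathrm{diag}(w)\,\mathsf M$, it follows that

$$\langle\mathbb Ex,L\,\mathbb Ey\rangle=\langle\mathbb Ex,\mathbb Ey\rangle+\tilde O(b^{s+t}+R_tR_s^2),\qquad \|L\,\mathbb Ex-\mu\|_N=\tilde O(R_t). \tag{23}$$

With $x'=x-\mathbb Ex$ and $y'=y-\mathbb Ey$,

$$\langle x,Ly\rangle=\langle\mathbb Ex,L\,\mathbb Ey\rangle+\langle L\,\mathbb Ex,y'\rangle+\langle x',L\,\mathbb Ey\rangle+\langle x',Ly'\rangle. \tag{24}$$

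The last three terms are conditionally centered, the last because $L_{ii}=0$. Its conditional second moment is at most

$$2N^{-2}\|L\|_F^2\max_i\mathbb E|x_i'|^2\max_i\mathbb E|y_i'|^2,$$

so it is $\tilde O(n^{-1}b^{-d/2})$. The third term is $\tilde O(n^{-1/2}R_s)$, by its conditional variance.

Recall that $f$ and $\rho$ without arguments are at the true values. By (15), $y'-\rho$ is conditionally centered with variance $\tilde O(R_s^2)$. Together with (23), this shows that the second term in (24) is $\mathbb P_N\mu^T\rho+\tilde O(n^{-1/2}R_t)$. In the same way,

$$\mathbb P_N(z-\mathbb Ez)=\mathbb P_N\{f-E(f\mid U)\}+\tilde O(n^{-1/2}R_s).$$

Combining these bounds with (21)–(23) proves the lemma at $\alpha^\circ$.

The derivative of $\mathbb T(f,\alpha)$ at $\alpha^\circ$ is

$$\mathbb P_N\partial_\alpha z+\langle\partial_\alpha x,Ly\rangle+\langle x,L\,\partial_\alpha y\rangle.$$

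The first term is $\dot f+\tilde O(R_s)$. By (4) and (15), both $\mathbb Ey$ and $\mathbb E\,\partial_\alpha y$ are $\tilde O(R_s)$. Decomposing the other two terms as in (24) shows that they are $\tilde O(R_s+n^{-1/2})=\tilde O(R_s)$.

Finally, (15) and $\|L\|\le2$ bound the second derivative by $\tilde O(1)\|H\|_N^2=\tilde O(1)$ throughout $|\alpha-\alpha^\circ|\le1$. Taylor's formula completes the proof. ∎
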